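# The Giant Balanced Cluster in Random Regular Networks with Transportation Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the phase diagram of resource allocation with limited bandwidths on random regular networks of every fixed connectivity $c\ge3$, for Gaussian capacities and zero resistance. There is a single critical bandwidth $W_c$, given by an eigenvalue condition. Up to $W_c$, no cluster of equally supplied nodes is extensive. Above it exactly one is, and its density follows from the Bethe recursion and vanishes as $(W-W_c)^{1/2}$. Away from the level of this cluster, the distribution of resources is analytic. Equivalently, the zero-temperature Gaussian random-field Ising model on these graphs has one continuous transition, has no transition in a nonzero uniform field, and has exactly one macroscopic avalanche throughout its ordered phase.

## 1. Introduction

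Optimization problems on large networks often have phase transitions that statistical physics can predict. At high connectivity, the prediction reduces to an equation for one number. On a sparse network the unknown is a probability distribution, and it is much harder to tell how many solutions there are and which one describes the optimum.

Yeung and Wong [1, 2] found such a transition in resource allocation through links of bandwidth $W$. As the connectivity $c$ tends to infinity, their mean-field solution becomes unstable at $cW=\sqrt{\pi/2}$. They repaired it by a Maxwell construction, whose flat segment represents clusters of *balanced* nodes with identical shortages. This leaves open whether the transition is sharp at finite $c$, where it lies, and whether the balanced nodes form one cluster or many.

Two lines of work bear on these questions. For Hajek's load balancing problem [3], Anantharam and Salez [4] expressed the limiting load distribution as a maximum over all solutions of a distributional equation. Their formula does not identify the maximizer or the cluster sizes.

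The second line concerns the random-field Ising model (RFIM), whose ground states are the level sets of the optimal allocation. Two-valued fields on the Bethe lattice were treated in [5, 6]. For Gaussian fields, the cavity method predicts a continuous transition. Morone, Parisi and Ricci-Tersenghi [7] derived the eigenvalue criterion and found $1/W_c\approx1.037$ for $c=3$. Perugini and Ricci-Tersenghi [8] give $W_c\approx0.544$ for $c=4$, and observed that the spins left undetermined by extremal messages percolate there. We know of no proof of this phase diagram at any fixed connectivity. On lattices of dimension at least three, a macroscopic avalanche has been proved at weak disorder [9].

We have two aims. The first is to establish the phase diagram for every $c\ge3$ and every $W$, at zero resistance. The main step compares a solution of the Bethe recursion with its mirror image, and takes the place of the GHS inequality of the pure ferromagnet. The second is to show that, on the finite network, the flat segment is a single cluster with exactly equal resources. This does not follow from the limiting distribution, in which many clusters at nearby levels would produce the same atom.

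Section 2 defines the model and states the theorem. Section 3 connects the optimum to the Bethe recursion, which is solved in Section 4. Section 5 treats the cluster, Section 6 recovers the predictions of [1], and Section 7 concludes.

## 2. The Model

Fix $c\ge3$ and put $k=c-1$. The network is a uniformly random $c$-regular graph on $N$ nodes. Node $i$ has capacity $\langle\Lambda\rangle+Z_i$, where the $Z_i$ are independent standard Gaussians. A current $y_{ij}=-y_{ji}\in I=[-W,W]$ flows from $j$ to $i$. The final resource of $i$ is $\langle\Lambda\rangle+x_i$, where
$$x_i=Z_i+\sum_{j\sim i}y_{ij}.\tag{1}$$
The cost in [1] is $\frac12\sum_i\xi_i^2+\frac R2\sum_{(ij)}y_{ij}^2$, with shortages $\xi_i=(-\langle\Lambda\rangle-x_i)_+$. We take the resistance $R$ to be zero.

From now on, $x$ is the unique vector of the form (1) that minimizes $\sum x_i^2$. Its currents satisfy
$$x_j>x_i\ \Longrightarrow\ y_{ij}=W.\tag{2}$$
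For a set $S$ of nodes, let $\partial S$ be the set of links leaving it, and put
$$\mathcal E_h(S)=\sum_{i\in S}(Z_i+h)-W|\partial S|.$$
For any admissible currents, $\mathcal E_h(S)\le\sum_i(x_i+h)_+$. Under (2), equality holds for $S=\{x>-h\}$ and for $S=\{x\ge-h\}$. Hence
$$\Psi_N(h,W):=\frac1N\max_S\mathcal E_h(S)=\frac1N\sum_i(x_i+h)_+ .\tag{3}$$

This duality is well known [3, 4, 10]. As $\sum x_i$ is fixed, it shows that $x$ minimizes $\sum_i\psi(x_i)$ for every convex $\psi$, including the shortage cost. The chemical potentials of [1] are therefore $\mu_i=\min(\langle\Lambda\rangle+x_i,0)$.

A *balanced cluster* is a level set of $x$. By (2), a connected component $C$ of a level set has a level in $(\sum_CZ_i+W\mathbb Z)/|C|$. Disjoint sets almost surely give different values, so balanced clusters are connected.

Up to a constant, $-2\mathcal E_h$ is the RFIM Hamiltonian with coupling $W$ and fields $Z_i+h$. Spin $i$ of the ground state flips at $h=-x_i$. The balanced clusters are thus the ground-state avalanches.

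Let $[z]_W$, or simply $[z]$, be the point of $I$ nearest to $z$. Given a law $\nu$ on $I$, let $u$ have law $\nu$, and let $\Sigma_n$ be a sum of $n$ independent copies of $u$. With $Z$ an independent standard Gaussian, the Bethe recursion is
$$T_h\nu=\text{law of }[Z+h+\Sigma_k].\tag{4}$$
It preserves the stochastic order, which we write as $\le$. Hence $T_h^n\delta_W$ decreases to the largest fixed point $\nu_h^+$.

Write $\rho_\tau$ for the centred Gaussian density of variance $\tau$, and $\rho=\rho_1$. Products of measures or densities denote convolutions, and functions on $I$ are extended by zero. Let $\lambda(\nu)$ be the dominant eigenvalue of
$$K\phi=k\,(\rho\,\delta_h\,\nu^{k-1})*\phi\quad\text{on }I.\tag{5}$$
Finally, with $u\sim\nu_h^+$, put
$$m(h)=P(Z+h+\Sigma_c>0),\qquad\theta=2m(0)-1.\tag{6}$$

**Theorem 1.** *For every $c\ge3$ there is $W_c\in(0,\infty)$ such that the following hold. Limits in $N$ are in probability, at any fixed $W>0$.*

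*(a) The empirical distribution of the $x_i$ converges to a symmetric law with $P(x>-h)=m(h)$ for $h>0$. The function $m$ is real analytic on $(0,\infty)$. The only possible atom is at $0$, and its mass is $\theta$.*

*(b) We have $\theta>0$ if and only if $W>W_c$. Moreover, $W_c$ is the smallest bandwidth at which $T_0$ has a symmetric fixed point with $\lambda=1$.*

*(c) The largest balanced cluster has $\theta N+o(N)$ nodes, and the second largest has $o(N)$.*

*(d) There are $B,B'>0$ such that $\theta\sim B(W-W_c)^{1/2}$ as $W\downarrow W_c$, and $m(h)-\frac12\sim B'h^{1/3}$ as $h\downarrow0$ at $W=W_c$.*

For $\langle\Lambda\rangle<0$ and $W>W_c$, a fraction $\theta$ of the nodes therefore share one chemical potential, which tends to $\langle\Lambda\rangle$. This is the Maxwell segment at finite connectivity. In the RFIM, $\theta$ is the spontaneous magnetization.

## 3. Analysis

### 3.1. Properties of the Recursion

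Let $\check\nu$ be the reflection of $\nu$. We call $\nu$ *biased* if $\nu\ge\check\nu$; this includes symmetric laws. The smallest fixed point of $T_0$ is $\check\nu_0^+$. Thus $\theta=0$ exactly when $\nu_0^+$ is symmetric, and $T_0$ then has only one fixed point. We use three standard facts.

**Positive kernels.** An integral operator on $I$ with a continuous positive kernel has a simple dominant eigenvalue, with positive left and right eigenfunctions (Jentzsch's theorem). If $K\psi\le\psi$ for some nonzero $\psi\ge0$, pairing with the left eigenfunction shows that the eigenvalue is at most 1. It is less than 1 unless $K\psi=\psi$. The same holds with the inequalities reversed.

**Unimodality.** Convolution preserves the class of log-concave functions and the class of even unimodal functions [11]. If $\alpha$ is a positive measure on $I$ and $\tau\ge W^2$, then $\rho_\tau\alpha$ is log-concave. Indeed, $(\log\rho_\tau\alpha)''=-\tau^{-1}+\tau^{-2}v$, where $v\le W^2$ is the variance of a law on $I$.

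**Analyticity.** We identify a law in the range of $T_h$ with its distribution function $F$ on $[-W,W)$, extended continuously to $I$. Since $\nu=\delta_W+(F1_I)'$, the map $T_h$ is polynomial on $C(I)$, with derivative $K$. After rescaling $I$ to $[-1,1]$, it is also analytic in $(h,W)$.

Limits of fixed points are fixed points, so $\nu_h^+$ is right-continuous in $h$. Where $\lambda(\nu_h^+)<1$, it is analytic in $(h,W)$. To see this, note that the largest fixed point at nearby parameters lies above the branch given by the implicit function theorem. It therefore converges to $\nu_h^+$, and so coincides with that branch.

### 3.2. Validity of the Bethe Recursion

For a fixed point $\nu$ of $T_h$, define
$$a_\nu=E\rho(h+\Sigma_c),\qquad m_\nu=P(Z+h+\Sigma_c>0),\qquad b_\nu=c\,\nu\{W\}\,\nu\{-W\}.$$

**Lemma 2.** *The function $\Psi_N$ converges pointwise in probability to a deterministic $\Psi$. For each $h\ge0$, $T_h$ has a biased fixed point $\nu$ that is* optimal, *meaning that*
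$$\Psi(h',W')\ge a_\nu+h'm_\nu-W'b_\nu\quad\text{for all }(h',W'),\text{ with equality at }(h,W).\tag{7}$$
*It can be chosen above some optimal biased fixed point of $T_0$.*

*Proof.* We restore a small resistance, which is the regularization used in [4]. For use in Section 5 we also perturb the bandwidths.

On the infinite $c$-regular tree, let $g_e\in[0,1]$ be a measurable function of the $Z_i$ within a fixed distance of the link $e$. Assume that the rule commutes with automorphisms and is unchanged under $Z\to-Z$. For this lemma $g=0$ suffices. For large $n$, put $W_e=W-g_e/n$ and $R=n^{-4}$, and consider
$$x_i=Z_i+\sum_{j\sim i}y_{ij},\qquad y_{ij}=\big[(x_j-x_i)/R\big]_{W_{ij}}.\tag{8}$$
Solving the $i$th equation for $x_i$ defines an order-preserving map of $\{\sup_i|x_i-Z_i|\le cW\}$. It contracts the supremum distance by the factor $c/(c+R)$. So (8) has a unique solution, which is a uniform limit of local rules.

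The same holds on the branch at $j$, away from its neighbour $i$, when $x_i$ is held at a value $t$. The resulting current $Y_{j\to i}(t)$ is continuous and nonincreasing in $t$. It satisfies
$$Y_{j\to i}(t)=\Big[Z_j-s+\sum_{l\sim j,\ l\ne i}Y_{l\to j}(s)\Big]_{W_{ij}},\qquad s=t+RY_{j\to i}(t).\tag{9}$$
Indeed, the expression in brackets decreases in $s$ and equals the current at $s=x_j$. If the link is unsaturated, then $x_j=s$. If the current is $\pm W_{ij}$, then $\pm(x_j-s)\ge0$.

In the full solution $y_{ij}=Y_{j\to i}(x_i)$. Thus $x_i>t$ if and only if $Z_i-t+\sum_jY_{j\to i}(t)>0$.

The right side of (9) is nonincreasing in the unknown current. A uniform change of $d$ in that side therefore changes the current by at most $d$. By resetting finitely many bandwidths near $j$ to $W$, we find that $Y_{j\to i}(t)$ is within $O(1/n)$ of a function of the capacities in its own branch, uniformly in $t$.

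Fix neighbours $o,o'$. Averaging over $t$ gives a point $t_n\in[-h-n^{-2},-h]$ with
$$E\big[Y(t_n-RW)-Y(t_n+RW)\big]+P(|x_o-t_n|\le RW)=O(n^{-2}),\tag{10}$$
since the left side has integral $O(R)$ over the real line. With $Y^n=Y(t_n)$, equation (9) now gives
$$Y^n_{j\to i}=\Big[Z_j+h+\sum_{l\ne i}Y^n_{l\to j}\Big]+o(1)\quad\text{in }L^1.\tag{11}$$
Along a subsequence, the law of $Y^n$ thus converges to a fixed point $\nu$ of $T_h$. It is biased, because $Y(t_n)\ge Y(-t_n)$ and the latter has the law of $-Y(t_n)$. Carrying out the construction for $h$ and $0$ together gives the stated ordering.

Let $S_n=\{x>t_n\}$. For real $H,H'$, inspection of cases gives
$$H+[H']>0>H'+[H]\iff H>W\text{ and }H'<-W.\tag{12}$$
Together with Gaussian integration by parts, this yields
$$E[Z_o;\,o\in S_n]\to a_\nu,\qquad P(o\in S_n)\to m_\nu,\qquad cP(o\in S_n,\,o'\notin S_n)\to b_\nu .$$

Put $e_n=E[Z_o+h;\,o\in S_n]-cE[W_{oo'};\,o\in S_n,\,o'\notin S_n]$. Currents inside $S_n$ cancel in expectation. Links leaving $S_n$ are saturated, except on the event in (10). Hence $E(x_o+h)_+=e_n+O(n^{-2})$.

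The finite graph converges locally to the tree, so local approximations of $S_n$ and of the currents can be used on it. Let $\Psi_N^{(n)}$ be the maximum in (3) with bandwidths $W_e$. The set gives a lower bound and the currents give an upper bound: with probability tending to one,
$$e_n-o(1)\le\Psi_N^{(n)}\le e_n+O(n^{-2}).\tag{13}$$
Since $|\Psi_N^{(n)}-\Psi_N|\le c/n$, we obtain $\Psi_N\to a_\nu+hm_\nu-Wb_\nu$. Negative $h$ follows by symmetry. Using the same sets at $(h',W')$ proves (7). ∎

## 4. The Phase Diagram

Put $W_0=(c-2)^{-1/2}$. We first treat the range
$$c\le4\quad\text{or}\quad W\le W_0.\tag{14}$$

### 4.1. Comparison with the Mirror Image

**Lemma 3.** *Assume (14). Let $\nu$ be a biased fixed point of $T_h$, where either $h>0$, or $h=0$ and $\nu\ne\check\nu$. Then $\lambda(\nu)<1$ and $\nu=\nu_h^+$. A symmetric fixed point of $T_0$ with $\lambda<1$ also equals $\nu_0^+$.*

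*Proof.* The function $D=F_{\check\nu}-F_\nu$ is even and nonnegative. On $I$ it is the difference of the distribution functions of $\rho\delta_{-h}\check\nu^k$ and $\rho\delta_h\nu^k$. For $0\le j\le k-1$, put
$$h_j=h\,\mathrm{sgn}(2j-k+1),\qquad\alpha_j=\rho\,\delta_{h_j}\nu^j\check\nu^{k-1-j},$$
and let $\bar K\phi=\sum_j\alpha_j*\phi$ on $I$. This operator is self-adjoint, since $\check\alpha_j=\alpha_{k-1-j}$.

Pass from the first law to the second by replacing the factors $\check\nu$ one at a time, raising the shift from $h_j$ to $h_{j+1}$ in between. Each replacement lowers the distribution function by $\alpha_j*D$, and each nonzero shift lowers it strictly. Thus
$$D\ge\bar KD,\quad\text{with equality if and only if }h=0.\tag{15}$$
The top eigenvalue of $\bar K$ is therefore 1 if $h=0$, and less than 1 if $h>0$.

Let $\phi>0$ be the dominant eigenfunction of $K$, with $\|\phi\|_2=1$. We claim that
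$$\lambda(\nu)\le\langle\phi,\bar K\phi\rangle.\tag{16}$$
Put $\eta=\phi*\check\phi$, so that $\langle\phi,\alpha*\phi\rangle=\int\eta\,d\alpha$. Since $\lambda(\nu)=k\int\eta\,d\alpha_{k-1}$, it suffices to show $\int\eta\,d\alpha_j\ge\int\eta\,d\alpha_{k-1}$ for each $j$.

As $\eta$ is even, we may assume $2j\ge k-1$. The case $j=k-1$ is trivial. If $2j=k-1$, the Fourier transforms satisfy $\hat\alpha_j=|\hat\alpha_{k-1}|$ and $\hat\eta\ge0$, which gives the inequality. This proves (16) for $c\le4$.

For $c\ge5$, put $\tau=1/(k-1)\ge W^2$ and $f=\rho_\tau\nu$. Then $f$ is log-concave. So are $\alpha_{k-1}=\delta_hf^{k-1}$, the limit $\phi$ of the normalized iterates $K^n1_I$, and $\eta$. The function $\rho_\tau*D$ is even and log-concave, whence
$$f(x)-f(-x)=-(\rho_\tau*D)'(x)\ge0\qquad(x>0).$$
The superlevel sets of $f$ are therefore intervals with nonnegative centres, and $f$ is a mixture of uniform densities on such intervals.

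A convolution of these uniform densities is unimodal and symmetric about a nonnegative point. For $(k-1)/2<j<k-1$, the densities $\beta=\delta_hf^j$ and $\gamma=f^{k-1-j}$ thus satisfy $\beta(x)\ge\beta(-x)$ and $\gamma(x)\ge\gamma(-x)$ for $x>0$. Since $\alpha_j=\beta\check\gamma$ and $\alpha_{k-1}=\beta\gamma$, the required difference is
$$\int_0^\infty\!\!\int_0^\infty\big(\eta(x-y)-\eta(x+y)\big)\big(\beta(x)-\beta(-x)\big)\big(\gamma(y)-\gamma(-y)\big)\,dx\,dy\ge0 .$$
This proves (16), and hence $\lambda(\nu)<1$ for $h>0$.

Suppose that $h=0$ and $\lambda(\nu)=1$. Then (15) and (16) force $\phi\propto D$. The analytic function $\alpha_{k-1}*D$ is then even on $I$, and so on the whole line. But its barycentre is $(k-1)Eu>0$, a contradiction.

For uniqueness we use the fixed point index [12]. A continuous map of a closed bounded convex set into a compact subset of itself has total index 1. A fixed point near which the map contracts has index 1.

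Apply this to $T_h$ on the nondecreasing $F\in C(I)$ with $0\le F\le F_\nu$. Any fixed point in this set other than $\nu$ is biased and not symmetric. So all fixed points there have $\lambda<1$, and $T_h$ contracts near each of them in the corresponding norm $\|\cdot/\phi\|_\infty$. There is therefore only one, and $\nu=\nu_h^+$. This argument also covers a symmetric $\nu$ with $\lambda<1$. ∎

### 4.2. Large Bandwidths

Outside (14), log-concavity may fail. We use instead the monotonicity in $W$ implied by optimality.

**Lemma 4.** *Let $c\ge5$ and $W\ge W_0$. Then $\nu_0^+$ is not symmetric. For $h\ge0$, $\nu_h^+$ is the only fixed point of $T_h$ above $\nu_0^+$, and $\lambda(\nu_h^+)<1$. If $W>W_0$, every optimal biased fixed point of $T_0$ equals $\nu_0^+$.*

*Proof.* Put $w=(c-2)W$, so that $w^2\ge c-2$. For fixed points of $T_0$ we compare
$$\chi(\nu)=\log(\sqrt{2\pi}\,a_\nu)=\log Ee^{-\Sigma_c^2/2}\quad\text{with}\quad\bar\chi(W)=-\tfrac12(c^2-4)W^2+\tfrac ck\log2 .$$

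*Step 1: $\chi(\nu_0^+)\le\bar\chi(W)$.* Let $L=Ee^{w(W-u)}$ and $V=kW-\Sigma_k\ge0$. Primes denote quantities after one application of $T_0$. For $0\le y<2W$,
$$P(W-u'>y)=P(Z>w+y-V)\le\rho(w)e^{-wy}\Big(\frac1{w+y}+\frac{L^k-1}{w}\Big).$$
Here we used Mills' bound above $w+y$, together with $\rho(z)\le\rho(w)e^{-w(z-w)}$. If $L^k\le2$, integration against $we^{wy}$ gives
$$L'-1\le w\rho(w)\Big(\log\frac{k+1}{k-1}+\frac2{k-1}\Big).$$
For $k=4$ we have $w\rho(w)\le0.1542$, so $L'\le1.182$ and $L'^4<2$. For $k\ge5$ we have $w\rho(w)\le0.108$, so $k(L'-1)\le0.54<\log2$.

Starting from $\delta_W$, we conclude that $L^k\le2$ for $\nu_0^+$. A symmetric law has $L\ge e^{wW}\ge e$, so $\nu_0^+$ is not symmetric. The inequality $e^{-s^2/2}\le e^{w^2/2-ws}$ gives $\chi(\nu_0^+)\le\bar\chi(W)$.

*Step 2: if $\nu$ is a biased fixed point of $T_0$ with $\chi(\nu)\le\bar\chi(W)+0.01$, then for each $h\ge0$ the only fixed point above $\nu$ is $\nu_h^+$, and $\lambda(\nu_h^+)<1$.*

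Let $M(\gamma)=Ee^{-\gamma u}$, and let $J$ be the minimum of $\gamma^2/2+c\log M(\gamma)$. The minimizer $\gamma$ is nonnegative. Under the tilt by $e^{-\gamma u}$, the sum $\Sigma_c$ has mean $\gamma$ and variance at most $cW^2$. Jensen's inequality gives
$$e^{\chi(\nu)}=e^JE_\gamma e^{-(\Sigma_c-\gamma)^2/2}\ge e^{J-cW^2/2}.$$

Put $\kappa=(c-2)/c$. Since $M(\kappa\gamma)\le M(\gamma)^\kappa$, any laws $\beta_1,\dots,\beta_{k-1}\ge\nu$ satisfy
$$(\rho\,\delta_h\beta_1\cdots\beta_{k-1})(x)\le(2\pi)^{-1/2}e^{\kappa^2J}e^{\kappa\gamma x}.$$
Testing on $e^{\kappa\gamma x}$, we see that a sum of $k$ such convolution operators on $I$ has spectral radius at most $kW\sqrt{2/\pi}\,e^{\kappa^2J}$. This is bounded by
$$e^{0.01}\sqrt{\frac2\pi}\;\frac{c-1}{c-2}\;2^{\frac{(c-2)^2}{c(c-1)}}\;w\exp\Big[-\frac{w^2}2\Big(1-\frac1c-\frac4{c^2}\Big)\Big].\tag{17}$$
The expression decreases in $w$ for $w^2\ge3$. For $c=5$ it is below $0.98$ at $w^2=3$. For $c\ge6$ it is at most $5e^{0.01}\sqrt{2/\pi}\,e^{-13/9}<0.96$.

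The operator $K$ at $\nu_h^+$ is such a sum. By telescoping, the difference of the distribution functions of two fixed points above $\nu$ is invariant under another such sum, and so vanishes. This proves Step 2. In particular, $\nu=\nu_0^+$.

*Step 3: continuation in $W$.* Let $\nu$ and $\nu'$ be optimal at $(0,W)$ and $(0,W')$, with $W<W'$. The two inequalities (7) give $b_\nu\ge b_{\nu'}$, and then
$$a_\nu-a_{\nu'}\ge W(b_\nu-b_{\nu'})\ge0.$$
At $W_0$, Lemmas 2 and 3 show that $\nu_h^+$ is optimal for $h>0$, and hence for $h=0$ by continuity.

Suppose that $\nu_0^+$ is optimal at some $W\ge W_0$, and let $W'>W$ satisfy $\bar\chi(W)\le\bar\chi(W')+0.01$. By Step 1 and the last display, every optimal biased fixed point at $(0,W')$ satisfies the hypothesis of Step 2. It is therefore the largest fixed point. One exists by Lemma 2, so the argument can be repeated. Finitely many repetitions reach any bandwidth. ∎

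*Proof of Theorem 1(a).* By Lemmas 2–4, $\nu_h^+$ is optimal and has $\lambda<1$ for all $c$, $W$ and $h>0$. So $m(h)$ is analytic, and by (7) it is the derivative of the convex function $\Psi(\cdot,W)$. By (3), the one-sided derivatives of $\Psi_N$ are the empirical tails of $x$, and they converge to $m(h)$. Symmetry and right-continuity at $h=0$ complete the proof. ∎

### 4.3. The Critical Bandwidth

We next exclude re-entrant phases. Put $W_1=\sqrt5/2$ for $c=3$, and $W_1=W_0$ for $c\ge4$.

**Lemma 5.** *Let $\nu$ be a symmetric fixed point of $T_0$ at bandwidth $W$.*

*(i) If $c\le4$ and $W\ge W_1$, then $\lambda(\nu)>1$.*

*(ii) If $W'<W\le W_1$, there is a symmetric fixed point $\nu'$ at $W'$ with $\lambda(\nu')<\lambda(\nu)$.*

*Proof.* Rescale so that $I=[-1,1]$ and the Gaussian has variance $\tau=W^{-2}$. Let $\Delta_b(x)=(1-|x|/b)_+$. For symmetric $X$ with characteristic function $\hat X$,
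$$E\Delta_b(X)=\frac b\pi\int_0^\infty\mathrm{sinc}^2(b\omega/2)\,\hat X(\omega)\,d\omega,\qquad\mathrm{sinc}\,z=\frac{\sin z}z .$$
Every symmetric law $\beta$ on $I$ has $\hat\beta(\omega)\ge\cos\omega\ge0$ on $[0,\pi/2]$. So for $k=2$ and $\tau\le1$, a variable $u\sim T_0\beta$ satisfies
$$1-E|u|=\int\Delta_1\,d(\rho_\tau\beta^2)\ge\frac1\pi\int_0^{\pi/2}\Big(1-\frac{7\omega^2}{12}\Big)\cos^2\omega\,d\omega=0.2029\ldots>\frac15.\tag{18}$$

(i) The operator $K$ is self-adjoint. Testing on constants gives $\lambda\ge kE\Delta_2(\sqrt\tau Z+\Sigma_{k-1})$.

For $k=2$ we have $\tau\le4/5$. The function $\zeta_\tau=\rho_\tau*\Delta_2$ satisfies
$$2\partial_\tau\zeta_\tau=\zeta_\tau''=\tfrac12\rho_\tau(x+2)+\tfrac12\rho_\tau(x-2)-\rho_\tau(x)\le0\quad\text{on }I.$$
At $\tau=4/5$,
$$\zeta_\tau(0)\ge1-\sqrt{\tau/2\pi}>0.64,\qquad\zeta_\tau(1)\ge\tfrac12-\tfrac12E(\sqrt\tau Z-1)_+>0.47.$$
Concavity and (18) give $\lambda\ge2(0.64+4\cdot0.47)/5>1$.

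For $k=3$ we have $\tau\le2$, and
$$\lambda\ge\frac6\pi\int_0^{\pi/2}\mathrm{sinc}^2(2\omega)\,e^{-\omega^2}d\omega\ge\frac32\Big(1-\frac1{2\sqrt\pi}\Big)-\frac{6e^{-\pi^2/4}}{\pi^4}>1.07 .$$
Here we used that the integral over $(0,\infty)$ equals $\frac\pi4E\Delta_4(\sqrt2Z)$.

(ii) Now $\tau\ge k-1$, or else $k=2$ and $4/5\le\tau<1$. We need two unimodality statements.

First, $\rho_\tau\beta_1\cdots\beta_{k-1}$ is unimodal for symmetric laws $\beta_i$ on $I$, provided that $Eu^2\le4/5$ in the case $\tau<1$. For $\tau\ge k-1$ this follows by giving one unit of variance to each factor. For $\tau<1$, put $X=u/\sqrt\tau$. The density $p$ of $Z+X$ satisfies
$$-\frac{p'(x)}{\rho(x)}=\sum_{n\ge0}\frac{x^{2n+1}}{(2n)!}\,E\Big[e^{-X^2/2}X^{2n}\Big(1-\frac{X^2}{2n+1}\Big)\Big].$$
The coefficients with $n\ge1$ are nonnegative, since $X^2\le3$. The one with $n=0$ is at least $e^{-1/2}(1-EX^2)\ge0$. By (18), the proviso holds for all the laws used below.

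Second, $\rho_\tau\nu^k$ is unimodal. By factoring out copies of $\rho_1\nu$ and any spare variance, it suffices to treat $p=\rho_\tau\nu^2$ with $4/5\le\tau\le1$. This density decreases on $[1,\infty)$ because $\rho_\tau\nu$ is unimodal. For $0\le x\le1$,
$$-\pi p'(x)=\int_0^\infty\omega\sin(\omega x)e^{-\tau\omega^2/2}\hat\nu(\omega)^2d\omega\ge x\Big(\frac29e^{-\pi^2/8}-\frac1\pi\int_\pi^\infty\omega^2e^{-2\omega^2/5}d\omega\Big).$$
We used $\sin\omega x\ge x\sin\omega$ on $[0,\pi/2]$, positivity on $[\pi/2,\pi]$, and $\sin z\ge-z/\pi$ beyond. The bracket exceeds $0.064-0.028>0$.

Call a symmetric law *wider* than another if its absolute value is stochastically larger. A wider law gives a smaller mean to every even unimodal function. Let $T'$ be the recursion at $\tau'=W'^{-2}>\tau$.

By the second statement, $1_{[-x,x]}*\rho_\tau\nu^k$ is maximal at $0$ for each $x$, so $T'\nu$ is wider than $\nu$. By the first statement, replacing one input at a time shows that $T'$ preserves this order. This is Birnbaum's peakedness argument [11]. The iterates therefore converge to a symmetric fixed point $\nu'$ wider than $\nu$.

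The normalized dominant eigenfunction $\phi$ at $\nu'$ is even and unimodal, because its kernel is. Put $\eta=\phi*\phi$ and $f=\rho_\tau\nu^{k-1}$. Replacing $\nu'$ by $\nu$ one factor at a time gives
$$\lambda(\nu')\le k\,(\eta*f*\rho_{\tau'-\tau})(0)<k\,(\eta*f)(0)\le\lambda(\nu).\tag{19}$$
The middle inequality holds because $\eta*f$ is nonconstant and maximal at $0$. ∎

*Proof of Theorem 1(b).* Symmetric fixed points exist by Schauder's theorem, and they have $\lambda\le kW\sqrt{2/\pi}$. Let $W_c>0$ be the supremum of those $W\le W_1$ at which one of them has $\lambda\le1$.

For $W<W_c$, Lemmas 5(ii) and 3 show that $\nu_0^+$ is symmetric with $\lambda<1$. A nonsymmetric $\nu_0^+$ has $\lambda<1$ by Lemma 3, and so stays nonsymmetric at nearby bandwidths. Hence at $W_c$ there is also a unique fixed point $\nu_c$, and $\lambda(\nu_c)\le1$ by continuity.

Lemmas 4 and 5(i) now give $W_c<W_1$. If $\lambda(\nu_c)<1$, the implicit function theorem would continue $\nu_c$ beyond $W_c$ as a symmetric fixed point with $\lambda<1$. Thus $\lambda(\nu_c)=1$.

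Let $W>W_c$. Outside (14), Lemma 4 gives $\theta>0$. Within (14), every symmetric fixed point $F$ has $\lambda>1$. Its law has positive density on $I$ and atoms at both ends, so $F-s\phi$ is a distribution function for small $s>0$. Moreover,
$$T_0(F-s\phi)=F-s\lambda\phi+O(s^2)<F-s\phi.\tag{20}$$
Iteration leads to a strictly larger fixed point, which is $\nu_0^+$ by Lemma 3. Hence $\theta>0$. ∎

Section 5 requires us to exclude a tie in energy with a symmetric solution.

**Lemma 6.** *For $W>W_c$, the only optimal biased fixed point of $T_0$ is $\nu_0^+$.*

*Proof.* By Lemmas 3 and 4, we need only exclude a symmetric $\nu$ in the range (14). We show that monotone iteration increases the Bethe functional, as it does for belief propagation in ferromagnets [13]. Define
$$\Phi(\nu)=E(Z+\Sigma_c)_+-\tfrac c2E(\Sigma_2)_+ .$$
At a fixed point, with $H=Z+\Sigma_k$ independent of $u$,
$$\Phi(\nu)=a_\nu+cE[u;\,H+u>0]-cE[u;\,[H]+u>0]=a_\nu-Wb_\nu .$$
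Along a segment $F_s=F-s\psi$ with $\psi\ge0$, integration by parts gives
$$\frac{d\Phi}{ds}=c\int_I(F_s-T_0F_s)(-x)\,\psi(x)\,dx .$$
This is positive along the initial segment in (20). It is nonnegative between the subsequent iterates $F^{(n)}\ge F^{(n+1)}$, where $T_0F_s\le F^{(n+1)}\le F_s$. Hence $\Phi(\nu)<\Phi(\nu_0^+)$. As a limit of optimal fixed points, $\nu_0^+$ is optimal. So $\nu$ is not. ∎

### 4.4. Critical Exponents

*Proof of Theorem 1(d).* Rescale $I$ to a fixed interval. Let $K_c$ and $\phi$ be the operator and its normalized even eigenfunction at $\nu_c$, and put $s=\langle\phi,F_{\nu_c}-F\rangle$. The eigenvalue 1 is simple, so the components of $F=T_hF$ orthogonal to $\phi$ can be solved analytically. What remains is a scalar equation
$$\Gamma(s,W,h):=\langle\phi,F-T_hF\rangle=0.$$
By reflection, $\Gamma$ is odd in $(s,h)$. Thus
$$\Gamma=\gamma_0h+\gamma_1(W-W_c)s-\gamma_3s^3+\cdots,\tag{21}$$
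where the omitted terms have higher order when $s$, $W-W_c$ and $h$ have weights 1, 2 and 3. Since $\partial_hT_hF<0$, we have $\gamma_0>0$.

Differentiating gives $(1-K)\partial_sF=(\partial_s\Gamma)\phi$. Pairing with the left eigenfunction shows that $\partial_s\Gamma=(\lambda-1)(1+o(1))$ at fixed points approaching $\nu_c$.

Apply (19) with $W=W_c$ and $W'\uparrow W_c$. In the limit, $(\eta*f)''(0)=-\int\eta'f'<0$. So $1-\lambda(\nu')$ is at least a positive multiple of $W_c-W'$. Symmetric fixed points have $s=0$, and therefore $\gamma_1>0$.

Next follow $\nu_h^+$ at $W=W_c$ as $h\downarrow0$. Then $s>0$ and $h=O(s^3)$, and
$$(K-K_c)\phi=-s\,k(k-1)\,\big((\rho\nu_c^{k-2})*\phi*\phi\big)'+O(s^2).$$
The leading term is odd, and by analyticity it is not identically zero on $I$. The dominant eigenfunction of $K$ therefore has an odd part whose norm is at least a positive multiple of $s$.

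The operator $\bar K$ commutes with reflection and has top eigenvalue at most 1. It tends to $K_c$, whose spectrum on odd functions lies strictly below 1. By (16), $1-\lambda$ is at least a positive multiple of $s^2$. Hence $\gamma_3>0$.

As $W\downarrow W_c$ at $h=0$, we have $\nu_0^+\to\nu_c$ with $s>0$. Equation (21) gives $s^2\sim\gamma_1(W-W_c)/\gamma_3$ in this limit, and $s^3\sim\gamma_0h/\gamma_3$ at $W=W_c$. Finally, $m_\nu-\frac12$ is analytic and odd in $(s,h)$. Its $s$-derivative at the critical point is $c\int_I\phi\,d(\rho\nu_c^k)>0$. ∎

## 5. The Balanced Cluster

For $W\le W_c$ the limiting law has no atom, so Theorem 1(c) follows from (a). In this section $W>W_c$ and $h=0$.

### 5.1. Interval Messages

We use the extremal messages of [8], written as intervals:
$$U^0_{j\to i}=I,\qquad U^{r+1}_{j\to i}=\Big[Z_j+\sum_{l\sim j,\ l\ne i}U^r_{l\to j}\Big].$$
They shrink as $r$ grows. Let $A^r$ be the set of nodes $i$ for which $Z_i+\sum_jU^r_{j\to i}$ contains $0$.

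On the tree, $U^r\downarrow U=[u^-,u^+]$, where $u^+\sim\nu_0^+$ and $u^-\sim\check\nu_0^+$. Put $S^\pm=\{i:Z_i+\sum_ju^\pm_{j\to i}>0\}$. These sets have densities $(1\pm\theta)/2$, and almost surely $A^r\downarrow A=S^+\setminus S^-$.

On the finite graph, the messages bound the optimal currents. By induction on $r$, there are constants $C_r$ such that
$$x_i\ge t\ \Longrightarrow\ y_{ij}\le\max U^r_{j\to i}+C_r|t|.\tag{22}$$
Indeed, by (2), either $y_{ij}=-W$, or $x_j\ge x_i\ge t$. In the latter case, apply the inductive bound to $y_{ij}=Z_j-x_j+\sum_{l\ne i}y_{jl}$. A mirror bound holds when $x_i\le t$.

Consequently, if $t_N\to0$, then outside $A^r$ membership of $\{x>t_N\}$ and of $\{x\ge t_N\}$ is given by the sign of $Z_i+\sum_jU^r_{j\to i}$, with $o(N)$ exceptions. It remains to show that these sets cannot split $A^r$.

### 5.2. Absence of Domain Walls

**Lemma 7.** *There are $\epsilon_r\to0$ with the following property. If random sets $S$ satisfy $\mathcal E_0(S)\ge N\Psi(0,W)-o(N)$, then for each $r$, with probability tending to one, at most $\epsilon_rN$ links of $\partial S$ have both ends in $A^r$.*

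*Proof.* In the proof of Lemma 2, let $g_e$ indicate that both ends of $e$ lie in $A^r$. This rule is local and unchanged under $Z\to-Z$. The resulting fixed point is optimal and biased, so it is $\nu_0^+$ by Lemma 6.

Iterating (11) gives $E(Y^n-\max U^s)_+\to0$ for every fixed $s$. Hence $E(Y^n-u^+)_+\to0$. Since also $EY^n\to Eu^+$, we obtain $Y^n\to u^+$ in $L^1$. Thus $S_n\to S^+$ in probability at each node.

The unperturbed energy per node of $S_n$ is at most $\Psi$. So (13) gives
$$\Psi-o(1)+\frac1{nN}\sum_{e\in\partial S}g_e\le\Psi_N^{(n)}\le\Psi+\frac cnE[g_{oo'};\,o\in S_n,\,o'\notin S_n]+O(n^{-2}).$$
Subtract $\Psi$, multiply by $n$, and let $N$ and then $n$ tend to infinity. The expectation tends to a value at most $P(o'\in A^r\setminus A)$. We may take $\epsilon_r=cP(o\in A^r\setminus A)+1/r$. ∎

### 5.3. Free Links

On the tree, call a link *free* if $U=I$ in both directions. Both its ends lie in $A$.

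**Lemma 8.** *Almost surely, after the free links are cut, every component of $A$ carries at least three of the resulting half-links.*

*Proof.* Call a message *open* if it has positive length. The following statements hold almost surely.

1. Every node of $A$ receives an open message. Otherwise $Z_i+\sum_jU_{j\to i}$ would be the single point $0$.
2. If $i\in A$ and $U_{j\to i}$ is open, then $j\in A$. Indeed, by (12), $j\in S^-$ would force $u^-_{j\to i}=W$, and $j\notin S^+$ would force $u^+_{j\to i}=-W$.
3. A message equal to $I$ has at least two open inputs. With only one, $Z_j$ would have to take a prescribed value.

We claim that every open message can be traced back along open messages to a free link. The lemma then follows. By statements 1 and 2, each component contains a half-link. By statement 3, tracing back from that half-link to the first free links gives two more.

To prove the claim, first note that $P(U=I)>0$. Let $d>0$ be the essential supremum of the length of $U$. With positive probability, two inputs have total length greater than $4d/3$, and $Z_j$ can place their sum anywhere. This contradicts the definition of $d$ unless $4d/3>2W$. In that case the output is $I$ with positive probability.

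Now consider a path $v_1=j,v_2,v_3,v_4$ descending into the branch of $j\to i$. Suppose that $|Z_{v_1}|,|Z_{v_2}|,|Z_{v_3}|\le W/4$, and that all messages entering $\{v_1,v_2,v_3\}$ from the rest of the branch equal $I$. This pattern has positive probability.

The upward messages on the path, including $U_{j\to i}$, then equal $I$. Whatever $U_{i\to j}$ is, we have in turn
$$U_{v_1\to v_2}\ni Z_{v_1},\qquad U_{v_2\to v_3}\supset[-W/2,W/2],\qquad U_{v_3\to v_4}=I.$$
So the link $(v_3v_4)$ is free.

Call a message *good* if it is open and can be traced back along open messages to this pattern. This event depends only on its branch. Let $\pi^\pm$ be the law of $u^\pm$ restricted to messages that are not good, and put
$$\psi(x)=P(u^-\le x<u^+,\ \text{not good}).$$
An open message that is not good has no good input. Switching its inputs from $u^-$ to $u^+$ one at a time gives
$$\psi\le\sum_{j=0}^{k-1}\big(\rho\,(\pi^+)^j(\pi^-)^{k-1-j}\big)*\psi\quad\text{on }I.$$
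This kernel is strictly smaller than that of $\bar K$ at $\nu_0^+$. The latter has dominant eigenvalue 1 by the identity (15), whose proof did not use (14). Hence $\psi=0$, and almost every open message is good. ∎

### 5.4. Uniqueness of the Giant Cluster

**Lemma 9.** *Let $\delta>0$ and let $r$ be large enough. With probability tending to one, every set $S$ that cuts at most $\epsilon_rN$ links inside $A^r$ satisfies*
$$\min\big(|A^r\cap S|,\,|A^r\setminus S|\big)\le\delta N.$$

*Proof.* We work in the configuration model, which is simple with probability bounded away from zero. We condition on messages, as in [14], and then make a first moment estimate of the kind used in [15].

Call a link *$r$-free* if $U^{r+1}=I$ in both directions. Its ends lie in $A^r$. Let $\mathcal F$ be the set of halves of these links, and put $M=|\mathcal F|$. Then $M/N\ge cP(U=I)^2-o(1)$, a bound that does not depend on $r$.

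An $r$-free link carries $I$ at all times up to $r+1$. By induction on time, re-pairing $\mathcal F$ changes none of the messages up to that time, and so changes neither $\mathcal F$ nor $A^r$. Given the capacities, $\mathcal F$ and all the other links, the pairing of $\mathcal F$ is therefore uniform.

Fix $\delta'>0$. Join two elements of $\mathcal F$ if their nodes are connected inside $A^r$ by a path of at most $\ell$ links, none of them $r$-free. This auxiliary graph does not depend on the pairing of $\mathcal F$, and its degrees are bounded in terms of $\ell$.

Choose $\ell$ using Lemma 8, and then take $r$ large. By local convergence, all but $\delta'N$ elements of $\mathcal F$ lie in auxiliary components of size at least 3. By pruning spanning trees, divide these components into connected *pieces* with between 3 and $C(\ell)$ elements.

Replacing $S$ by its complement if necessary, assume that its nodes carry at most half of $\mathcal F$. Let $\mathcal B$ be the union of the pieces lying wholly in $S$, and write $|\mathcal B|=\alpha M$, so that $\alpha\le1/2$.

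A piece divided by $S$ is within distance $\ell$ of a cut link inside $A^r$. Since $\epsilon_r\to0$, for large $r$ the set $S$ carries at most $2\delta'N$ half-links outside $\mathcal B$. For the same reason, at most $3\delta'N$ of the $r$-free links leave $\mathcal B$.

Let $\mathsf H$ be the binary entropy in natural units. There are at most $M/3$ pieces, and $\mathcal B$ uses at most $\alpha M/3$ of them. So there are at most $e^{M\mathsf H(\alpha)/3}$ choices of $\mathcal B$. For a given choice, the probability that exactly $j\le3\delta'N$ links leave it is
$$2^j\binom{M/2}{j,\ \frac{\alpha M-j}2,\ \frac{(1-\alpha)M-j}2}\Big/\binom M{\alpha M}\le e^{-M\mathsf H(\alpha)/2+\sigma M}.$$
Here $\sigma\to0$ as $\delta'\to0$, independently of $r$. By a union bound, with probability tending to one, every such $\mathcal B$ has $\mathsf H(\alpha)\le7\sigma$. So for small $\delta'$, the set $S$ carries an arbitrarily small fraction of $\mathcal F$.

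Finally, Lemma 8 gives $\ell'$, depending on $\delta$ but not on $\delta'$ or on large $r$, such that all but $\delta N/2$ nodes of $A^r$ are joined to $\mathcal F$ by a path of length at most $\ell'$ inside $A^r$. Any such node in $S$ is within distance $\ell'$ of a half-link carried by $S$, or of a cut link inside $A^r$. For small $\delta'$ and large $r$, this gives $|A^r\cap S|\le\delta N$. ∎

*Proof of Theorem 1(c).* Let $t_N$ be a median of the $x_i$. Put $S=\{x>t_N\}$ and $S'=\{x\ge t_N\}$, so that $|S|\le N/2\le|S'|$. The limiting law is symmetric with an atom at $0$, so $t_N\to0$.

Both sets maximize $\mathcal E_{-t_N}$, and thus satisfy the hypothesis of Lemma 7. By Lemma 9, each contains almost all or almost none of $A^r$. By (22), each has density $(1-\theta)/2$ outside $A^r$, up to an error that vanishes as $r\to\infty$.

Each density is therefore close to $(1-\theta)/2$ or to $(1+\theta)/2$, and the median condition decides which:
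$$\frac{|S|}N\to\frac{1-\theta}2,\qquad\frac{|S'|}N\to\frac{1+\theta}2 .$$
The balanced cluster $S'\setminus S$ has $\theta N+o(N)$ nodes. It accounts for the whole of the only atom in (a), so all other clusters have size $o(N)$. ∎

The proof also locates the cluster. For large fixed $r$, it agrees with the locally computed set $A^r$ on all but an arbitrarily small fraction of the nodes.

## 6. The High Connectivity Limit

At a symmetric fixed point, the kernel of $K$ is $kE\rho(x-x'-\Sigma_{k-1})$, and $E(x-x'-\Sigma_{k-1})^2\le(k+3)W^2$. Hence
$$kW\sqrt{2/\pi}\,\Big(1-\frac{(k+3)W^2}2\Big)\le\lambda\le kW\sqrt{2/\pi}.$$
We have $\lambda<1$ below $W_c$ and $\lambda=1$ at $W_c$, so
$$cW_c=\sqrt{\pi/2}+O(1/c).$$

Now put $W=\tilde W/c$ and $f=Eu/W$. As $c\to\infty$, one application of $T_0$ sends $f$ to $\mathrm{erf}(\tilde Wf/\sqrt2)+o(1)$, uniformly in the law of $u$. The iteration from $f=1$ thus stays above any $f_0$ with $\mathrm{erf}(\tilde Wf_0/\sqrt2)>f_0$. It follows that $\theta$ tends to the largest root of
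$$f_{\rm bal}=\mathrm{erf}\big(\tilde Wf_{\rm bal}/\sqrt2\big).$$
These are the critical bandwidth and the fraction of balanced nodes predicted in [1].

A positive resistance has a limited effect. Let $\xi^R$ be the optimal shortages at resistance $R$. The vector $\xi^0$ has least norm in the convex set of vectors that dominate an attainable shortage vector. Comparing costs gives
$$\|\xi^R-\xi^0\|^2\le\|\xi^R\|^2-\|\xi^0\|^2\le\tfrac12RcW^2N .$$
So Theorem 1(a) also describes the distribution of shortages as $R\to0$. For $W=\tilde W/c$, the mean square effect of a fixed resistance is $O(1/c)$.

## 7. Conclusion

For Gaussian capacities and zero resistance, the transition found in [1] is sharp on random regular networks of every connectivity $c\ge3$. The optimal distribution is given by the largest solution of the Bethe recursion below the mean capacity, and by its mirror image above it. The gap between the two is filled by a single balanced cluster. In magnetic terms, this proves the cavity prediction for the zero-temperature Gaussian RFIM on these graphs, with exponents $\beta=1/2$ and $\delta=3$.

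We have not treated other capacity distributions, unequal connectivities or positive temperature. The size of the second largest cluster and the width of the critical window also remain open.

## References

[1] C. H. Yeung and K. Y. M. Wong, *Optimal resource allocation in random networks with transportation bandwidths*, 2008 arXiv:0808.3364

[2] C. H. Yeung and K. Y. M. Wong, *Self-organization of balanced nodes in random networks with transportation bandwidths*, 2009 arXiv:0907.4366

[3] B. Hajek, *Performance of global load balancing by local adjustment*, 1990 IEEE Trans. Inform. Theory **36** 1398

[4] V. Anantharam and J. Salez, *The densest subgraph problem in sparse random graphs*, 2016 Ann. Appl. Probab. **26** 305

[5] R. Bruinsma, *Random-field Ising model on a Bethe lattice*, 1984 Phys. Rev. B **30** 289

[6] P. M. Bleher, J. Ruiz and V. A. Zagrebnov, *On the phase diagram of the random field Ising model on the Bethe lattice*, 1998 J. Stat. Phys. **93** 33

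[7] F. Morone, G. Parisi and F. Ricci-Tersenghi, *Large deviations of correlation functions in random magnets*, 2013 arXiv:1308.2037

[8] G. Perugini and F. Ricci-Tersenghi, *An improved belief propagation algorithm finds many Bethe states in the random field Ising model on random graphs*, 2017 arXiv:1710.05396

[9] J. Ding, P. Yang and Z. Zhuang, *Dynamical random field Ising model at zero temperature*, 2024 arXiv:2410.20457

[10] A. Chambolle, *Total variation minimization and a class of binary MRF models*, 2005 Lecture Notes in Computer Science **3757** 136

[11] S. Dharmadhikari and K. Joag-Dev, 1988 *Unimodality, Convexity, and Applications* (Boston: Academic Press)

[12] H. Amann, *Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces*, 1976 SIAM Rev. **18** 620

[13] F. Koehler, *Fast convergence of belief propagation to global optima: beyond correlation decay*, 2019 Advances in Neural Information Processing Systems **32**

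[14] A. Coja-Oghlan, O. Cooley, M. Kang, J. Lee and J. B. Ravelomanana, *Warning propagation on random graphs*, 2021 preprint

[15] B. Bollobás, *The isoperimetric number of random regular graphs*, 1988 European J. Combin. **9** 241
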